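# A Simple Consistency Proof for the Fixed-Grid Estimator of a Compactly Supported Distribution of Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bajari, Fox, Kim and Ryan (2009) estimate a distribution of random coefficients by constrained least squares on a grid and prove consistency in the Lévy-Prokhorov metric. This paper gives a short proof of their theorem from the strong law of large numbers and Helly's two theorems. With i.i.d. data, a compact coefficient space, an identified model, jointly continuous choice probabilities and grids that become dense, the estimator converges almost surely. Their eigenvalue condition and their limit on the number of grid points are not needed. If choice probabilities are continuous only in the coefficients, the conclusion holds for nonrandom grids whose size is subexponential in the sample size.

JEL No. C14, C25

## 1 Introduction

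Random coefficients let an economic model explain why people who face the same options make different choices. Bajari, Fox, Kim and Ryan (2009), hereafter BFKR, estimate the distribution of the coefficients by fixing a grid of types and choosing the weight on each type by constrained linear regression. Their main theorem (their Theorem 3.1) says that this estimator is consistent. The proof checks the conditions of a general sieve lemma of Chen and Pouzo. It controls sampling error with bracketing numbers and a Donsker theorem, and it uses an eigenvalue bound to separate the true distribution from the others. This paper proves the theorem without these tools.

The binary logit shows how the argument works. Let $g(x,\beta)=e^{\beta x}/(1+e^{\beta x})$ with $\beta\in[0,1]$, and let $H_N$ be the empirical distribution function of the data $(y_i,x_i)$. A candidate distribution $F$ has total mass one, so its least squares criterion is

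$$
\frac1N\sum_{i=1}^N\Big(y_i-\int g(x_i,\beta)\,dF(\beta)\Big)^2
=\iiint \big(y-g(x,\beta)\big)\big(y-g(x,\gamma)\big)\,dH_N(y,x)\,dF(\beta)\,dF(\gamma).
$$

The integrand on the right is one fixed, bounded, continuous function. The sample, the grid and the weights enter only through the distribution function $H_N(y,x)F(\beta)F(\gamma)$, and a product converges when its factors do. So the criterion converges along every weakly convergent sequence of candidates, even candidates chosen after seeing the data. It follows that each limit point of the estimator fits the population as well as the truth does. By identification, it is the truth.

The argument never counts grid points, so the grid may be arbitrarily large and may depend on the data. It gives no rate of convergence. The bounds in section 4 of BFKR are separate results under smoothness assumptions, and I do not treat them.

The closest later work on this estimator is Fox and Kim (2011), published as Fox, Kim and Yang (2016). As I recall their theorem, it assumes a continuous population criterion and $R\log R/N\to0$ for a grid of $R$ points, and its proof again combines the Chen-Pouzo lemma with a covering number bound. No proof below depends on that recollection. In a related fixed-design model, Asserian, Luczak and Rosen (2023), building on work of Banks and coauthors, prove almost sure consistency of least squares over all distributions on a compact set. They first establish a uniform law of large numbers, using a countable dense set, equicontinuity and the Arzelà-Ascoli theorem. A uniform law of this kind, as in Jennrich (1969), could also be used for the BFKR estimator. The product formula above does that work directly.

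The ingredients of my proof are classical. Compactness arguments for mixing distributions go back to Kiefer and Wolfowitz (1956); see Chen (2017). Robbins (1964) and Deely and Kruse (1968) show that minimum distance estimators of a mixing distribution are consistent by extracting a weak limit and identifying it. Dupačová and Wets (1988) derive the consistency of minimizers from weak convergence of the sample distribution. Writing a square as a double integral is a familiar device, and the convergence of product measures is in Billingsley (1999, Theorem 2.8). The contribution here is to combine these ideas so that the BFKR theorem needs no sieve theory.

Section 2 defines the estimator. Section 3 states the results and compares them with the BFKR theorem. Section 4 concludes. The proofs are in the appendices.

## 2 The Estimator

### 2.1 General Notation

An observation is $z=(y,x)$, with outcome $y\in[0,1]^J$ and covariates $x$ in a Borel set $\mathcal X\subseteq\mathbb R^d$. The coefficients $\beta$ lie in $\mathcal B\subset\mathbb R^K$, and $\mathcal F$ is the set of all distributions on $\mathcal B$. A distribution and its distribution function share one symbol. The Lévy-Prokhorov metric is $d_{\rm LP}$.

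A known Borel function $g:\mathcal X\times\mathcal B\to[0,1]^J$ gives the choice probabilities of each type. Put

$$
P(x,F)=\int g(x,\beta)\,dF(\beta).
$$

The model is $E[y\mid x]=P(x,F_0)$ for some $F_0\in\mathcal F$. Any other bounded $y$ and $g$ can be brought into $[0,1]^J$ by a common shift and rescaling, which leaves the estimator unchanged.

### 2.2 Constrained Least Squares

At sample size $N$, the researcher picks a grid $\mathcal B_N=\{\beta^1,\dots,\beta^{R(N)}\}\subseteq\mathcal B$. The grids *become dense* if $\operatorname{dist}(\beta,\mathcal B_N)\to0$ for every $\beta\in\mathcal B$. For nested grids, this says that their union is dense in $\mathcal B$.

Let $\mathcal F_N$ be the set of distributions that put weights $\theta^r\ge0$, with $\sum_r\theta^r=1$, on the grid points. The sample and population criteria are

$$
\hat Q_N(F)=\frac1{NJ}\sum_{i=1}^N\|y_i-P(x_i,F)\|^2,\qquad Q(F)=\frac1J\,E\|y-P(x,F)\|^2 .
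$$

The estimator is any measurable choice of $\hat F_N\in\mathcal F_N$ with

$$
\hat Q_N(\hat F_N)\le\min_{F\in\mathcal F_N}\hat Q_N(F)+\eta_N, \tag{1}
$$

where $\eta_N\to0$ almost surely. Constrained least squares is the case $\eta_N=0$. The minimizer need not be unique.

## 3 Consistency for the Distribution

**Theorem 3.1** *Assume the following.*

1. *$\mathcal B$ is compact.*
2. *The observations $(y_i,x_i)$ are i.i.d.*
3. *With probability one, the grids become dense. They may be random and may depend on the data.*
4. *The model is identified: if $F\in\mathcal F$ and $F\ne F_0$, then $P(x,F)\neq P(x,F_0)$ with positive probability.*
5. *$g$ is continuous on $\mathcal X\times\mathcal B$. More generally, it is enough that for each $\beta$, $g$ is jointly continuous at $(x,\beta)$ for almost every $x$.*

*Then $d_{\rm LP}(\hat F_N,F_0)\to0$ almost surely.*

Appendix A contains the proof. Changing one step gives a variant that asks for no continuity in $x$.

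**Theorem 3.2** *Assume conditions 1–4. Suppose that the grids are nonrandom with $\log R(N)/N\to0$, and that $Q$ is continuous on $(\mathcal F,d_{\rm LP})$. Then $d_{\rm LP}(\hat F_N,F_0)\to0$ almost surely. The condition on $Q$ holds whenever $g(x,\cdot)$ is continuous for every $x$.*

### 3.1 Comments on the Original Theorem

BFKR take $J=1$ and nonrandom, nested grids. They assume conditions 1–4 and that $g$ is bounded and continuous in both arguments. They also assume that:

- $\mathcal X$ is compact and its open balls have positive measure;
- $R(N)\log R(N)/\sqrt N\to0$;
- the smallest eigenvalue $\xi_N$ of the matrix $\big(E[g(x,\beta^r)g(x,\beta^s)]\big)_{r,s\le R(N)}$ is bounded away from zero.

They conclude that $d_{\rm LP}(\hat F_N,F_0)\to0$ in probability. Their restriction to distributions that $d_{\rm LP}$ can distinguish excludes nothing, because $d_{\rm LP}$ is a metric.

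Theorem 3.1 gives a stronger conclusion without the three extra assumptions. If their continuity assumption is read as continuity in each argument separately, Theorem 3.2 gives their result, because their growth condition implies $\log R(N)/N\to0$. Their theorem therefore follows in full under either reading.

### 3.2 Comments on the Eigenvalue Condition

Removing the eigenvalue condition matters, because it conflicts with the other BFKR assumptions whenever $\mathcal B$ is infinite. Evaluating the quadratic form at the difference of two coordinate vectors gives

$$
\xi_N\le\tfrac12\,E\big[(g(x,\beta^r)-g(x,\beta^s))^2\big]\qquad\text{for all } r\ne s .
$$

If $\mathcal B$ is infinite, denseness forces $R(N)\to\infty$. By compactness, the distance between the two closest grid points then tends to zero. The map $\beta\mapsto g(\cdot,\beta)\in L^2$ is continuous by bounded convergence, and so it is uniformly continuous on $\mathcal B$. Hence $\xi_N\to0$.

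The proofs below make no use of this conflict. They cover the intended case of a continuum of types. Heiss, Hetzenecker and Osterhaus (2019) and Kong, Osterhaus and Pen (2026) discuss the practical effects of near collinearity on dense grids.

### 3.3 Additional Examples

Theorem 3.1 also covers the following cases, provided its other conditions hold.

*Random grids.* Let the grid be the first $R(N)$ terms of an i.i.d. sequence whose distribution has support $\mathcal B$. Condition 3 holds whenever $R(N)\to\infty$.

*Discontinuous choice probabilities.* Let $g(x,\beta)=1[x'\beta\ge0]$, where $0\notin\mathcal B$ and $x$ has a density. Condition 5 holds because $\Pr(x'\beta=0)=0$ for each $\beta$.

*Ridge penalties.* Add $\lambda_N\sum_r(\theta^r)^2$ to the criterion, in the spirit of Heiss, Hetzenecker and Osterhaus (2019). The penalty lies in $[0,\lambda_N]$, so (1) holds with $\eta_N=\lambda_N$ whenever $\lambda_N\to0$.

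## 4 Conclusion

The least squares criterion of a mixture model is the integral of a fixed function against a product of three distributions. For an identified, continuous model with a compact coefficient space and i.i.d. data, this formula gives almost sure consistency on any grids that become dense.

## A Proof of Consistency: Theorem 3.1

Besides the strong law of large numbers, the proof uses two textbook facts (Billingsley 1995, section 29; Billingsley 1999, sections 2 and 6).

**Fact 1 (Helly-Bray).** *For distributions $G_N$ and $G$ on $\mathbb R^m$, the following are equivalent and are written $G_N\Rightarrow G$:*

- *$G_N(t)\to G(t)$ for all $t$ in some dense subset of $\mathbb R^m$;*
- *$\int h\,dG_N\to\int h\,dG$ for every bounded continuous $h$;*
- *$d_{\rm LP}(G_N,G)\to0$.*

*If $G_N\Rightarrow G$ and all these distributions are carried by a Borel set $S$, then the integrals also converge for every bounded Borel $h:S\to\mathbb R$ that is continuous at $G$-almost every point.*

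**Fact 2 (Helly selection).** *Every sequence of distributions on a compact set $\mathcal B\subset\mathbb R^K$ has a subsequence that converges weakly to a distribution on $\mathcal B$.*

**Step 1: The criterion converges along convergent sequences.** Let $H$ be the distribution function of $z=(y,x)$, and let $H_N$ be its empirical counterpart. By the strong law, with probability one $H_N(t)\to H(t)$ at every $t$ with rational coordinates. Fix a realization for which this holds, the grids become dense, and $\eta_N\to0$. The rest of the proof is deterministic.

Define

$$
\psi(z,\beta,\gamma)=\frac1J\big(y-g(x,\beta)\big)'\big(y-g(x,\gamma)\big)\in[-1,1].
$$

Since $y-P(x,F)=\int(y-g(x,\beta))\,dF(\beta)$,

$$
\hat Q_N(F)=\iiint\psi\;dH_N(z)\,dF(\beta)\,dF(\gamma),\qquad
Q(F)=\iiint\psi\;dH(z)\,dF(\beta)\,dF(\gamma). \tag{2}
$$

Suppose that $F_N\Rightarrow F$ in $\mathcal F$, so that $F_N\to F$ pointwise on a dense set $D\subseteq\mathbb R^K$. Then the product distribution functions converge,

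$$
H_N(t)F_N(\beta)F_N(\gamma)\to H(t)F(\beta)F(\gamma),
$$

on the dense set $\mathbb Q^{J+d}\times D\times D$. If $g$ is continuous, so is $\psi$. Under the general form of condition 5, for each $(\beta,\gamma)$ the function $\psi$ is continuous at $(z,\beta,\gamma)$ for $H$-almost every $z$. Its discontinuity set is Borel, and so is null for $H\times F\times F$ by Fubini's theorem. In either case, Fact 1 and (2) give

$$
F_N\Rightarrow F\quad\text{implies}\quad\hat Q_N(F_N)\to Q(F). \tag{3}
$$

The same argument gives (3) along any subsequence.

**Step 2: The grids approximate the truth.** Let $\pi_N(\beta)$ be the point of $\mathcal B_N$ nearest to $\beta$, with ties going to the lowest index. Let $F_N^*\in\mathcal F_N$ be the distribution of $\pi_N(\beta)$ when $\beta\sim F_0$. Since $\pi_N(\beta)\to\beta$ for every $\beta$, bounded convergence gives $F_N^*\Rightarrow F_0$.

**Step 3: Every limit point is the truth.** Suppose that $\hat F_N\Rightarrow F\in\mathcal F$ along a subsequence. Along that subsequence, (3) and (1) give

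$$
Q(F)=\lim\hat Q_N(\hat F_N)\le\lim\big(\hat Q_N(F_N^*)+\eta_N\big)=Q(F_0).
$$

On the other hand, $E[y-P(x,F_0)\mid x]=0$, so expanding the square gives

$$
Q(F)=Q(F_0)+\frac1J\,E\|P(x,F)-P(x,F_0)\|^2 .
$$

The last expectation must therefore be zero, and $F=F_0$ by identification. By Fact 2, every subsequence of $\hat F_N$ has a further subsequence that converges, and we have just shown that its limit is $F_0$. Hence $d_{\rm LP}(\hat F_N,F_0)\to0$. ∎

## B Proof of Theorem 3.2

Step 3 uses (3) only for sequences with $F_N\in\mathcal F_N$. It is enough to show that, with probability one, (3) holds for all such sequences and subsequences. The argument bounds a quadratic form on the simplex by its largest coefficient. This device is standard in the literature on convex aggregation that follows Juditsky and Nemirovski (2000).

Put

$$
e_{rs}=\frac1N\sum_{i=1}^N\psi(z_i,\beta^r,\beta^s)-E\,\psi(z,\beta^r,\beta^s),\qquad M_N=\max_{r,s\le R(N)}|e_{rs}| .
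$$

For $F\in\mathcal F_N$ with weights $\theta^r$, formula (2) gives

$$
|\hat Q_N(F)-Q(F)|=\Big|\sum_{r,s}\theta^r\theta^s e_{rs}\Big|\le M_N .
$$

By Hoeffding's (1963) inequality, an average of $N$ independent variables in $[-1,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/2}$. Thus

$$
\Pr(M_N>\varepsilon)\le2R(N)^2e^{-N\varepsilon^2/2}.
$$

This is summable in $N$ for every $\varepsilon>0$, because $\log R(N)/N\to0$. By the Borel-Cantelli lemma, $M_N\to0$ almost surely. On that event, if $F_N\in\mathcal F_N$ and $F_N\Rightarrow F$ along a subsequence, then along it

$$
|\hat Q_N(F_N)-Q(F)|\le M_N+|Q(F_N)-Q(F)|\to0 .
$$

Steps 2 and 3 now apply unchanged.

For the last claim, let $g(x,\cdot)$ be continuous for every $x$. If $F_n\Rightarrow F$, then $P(x,F_n)\to P(x,F)$ for every $x$ by Fact 1. Bounded convergence gives $Q(F_n)\to Q(F)$. ∎
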